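\documentclass[10pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Pt}{\mathcal{P}_\tau}
\newcommand{\hPt}{\hat{\mathcal{P}}_\tau}
\newcommand{\Ps}{\mathcal{P}^\star}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\res}{\mathrm{res}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Statistical and Computational Limits\\ for Learning Interpretable Test Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
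The DR-ME test of Zenati and Gretton localizes a distributional treatment effect by choosing $J$ of $M$ candidate outcome locations to maximize a power criterion with ridge $\tau$. Its guarantee contains a search cost $\sqrt{J\log M/n}$ and an unspecified optimization gap. We determine how small both can be. We find the minimax regret up to constants, jointly in $n,J,M,\tau$ and the signal strength. The search complexity is $\min\{J\log M,\sqrt{J\log M/\tau},J/\tau\}$, which stays bounded however large the dictionary or the outcome dimension. The best approximation factor attainable in polynomial time is $1+\Theta(1/(J\tau))$ unless $\mathrm{NP}=\mathrm{RP}$, so asking for more locations makes approximation easier. The greedy search used to implement DR-ME can lose a factor of order $1/\tau$ for every $J\ge2$. When all $J$-tuples of candidates are allowed, the problem is nearly convex for large $J\tau$, and we prove matching bounds showing that the lost noncentrality then obeys a cube-root law over a range of local alternatives. All lower bounds use a Gaussian kernel and exactly known nuisances.
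\end{abstract}

\section{Introduction}

A test that reports where a treatment changes an outcome distribution must first find that place. Counterfactual mean embeddings \cite{muandet} and doubly robust kernel tests \cite{martinez} compare interventional laws globally. Mean-embedding (ME) tests evaluate a witness function at a few locations \cite{chwialkowski}, which can be learned by maximizing a proxy for power \cite{jitkrittum}. Zenati and Gretton \cite{zg} combine the two ideas in DR-ME. They show that local power is governed by the covariance-whitened witness, and they learn $J$ locations by maximizing a version of it with ridge $\tau$.

Existing guarantees for this step count the parameters being searched. Theorems 4.1 and G.1 of \cite{zg} bound the regret by the sum of a sampling term, a nuisance error, and an optimization gap. The sampling term is $\sqrt{Jd\log n/n}$ for locations in $\R^d$ and $\sqrt{J\log M/n}$ for a dictionary of size $M$. The gap vanishes under exhaustive search, but the dictionary implementation is greedy. Bounds in terms of VC index or parameter dimension are known for the ME criterion \cite{jitkrittum} and for doubly robust deep kernels \cite{leman}. We know of no lower bound for location learning, either statistical or computational.

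We settle the order of the sampling term and of the optimization gap. Both answers come from one fact that parameter counting ignores. The features at all locations are projections of a single bounded Hilbert-space vector, so they share a covariance operator of bounded trace. Only a few directions can have large variance, and the ridge limits the use of the others. This restricts how much noise a search can fit. It also restricts how much is lost in rounding a fractional set of locations.

The criterion is a form of ridge-regularized subset selection, and we borrow from that literature. Weak submodularity gives greedy selection a fraction of order $\tau$ of the optimum \cite{daskempe}. Our relaxation is that of Pilanci, Wainwright and El Ghaoui \cite{pilanci}. We round it in the iterative style of Beck and Fiala \cite{beckfiala}; covariance bounds of the kind we need are known for the Gram--Schmidt walk \cite{bansal,harshaw}, and we give a short proof that keeps the number of locations exact. Reductions from covering problems to sparse regression appear in \cite{natarajan,foster}. Our comparison of two greedy rules adapts a geometric-mean argument from kernel interpolation \cite{wenzel}. On the statistical side we use spectral truncation as in \cite{mendelson}, and the way it combines with an $\ell_1$ bound is related to the entropy calculations of \cite{williamson}. What is new is the set of rates and the constructions that match them.

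We make three contributions. First, we determine the minimax regret over arbitrary search classes and show that exact maximization of the DR-ME criterion attains it. Second, we give an algorithm with approximation factor $1+O(1/(J\tau))$, prove a matching hardness result, and show that greedy search falls short of it. Third, we show that this algorithm has a faster statistical rate on a full dictionary, and we give a corresponding lower bound.

Section~\ref{sec:setup} sets up the problem. Sections~\ref{sec:minimax}--\ref{sec:full} present the three results in order, and the appendices contain the proofs.

\section{Location criterion and regret}
\label{sec:setup}

We observe $n\ge2$ independent copies of $Z=(X,A,Y)$ with $A\in\{0,1\}$. The outcome kernel $k$ is positive definite, with $k(y,y)\le1$, separable RKHS $\mathcal H$, and feature map $\varphi$.

\paragraph{Doubly robust features.}
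Fix a propensity $\pi$ and $\mathcal H$-valued regressions $m_0,m_1$, either true or fitted on an independent split. Define
\[
\zeta(Z):=m_1(X)-m_0(X)+\frac{2A-1}{\pi(A\mid X)}\{\varphi(Y)-m_A(X)\},
\qquad z_v:=\langle\zeta,\varphi(v)\rangle .
\]
Then $z_v$ is the DR-ME feature at location $v$. We assume that $\|\zeta\|\le B$ almost surely, for a fixed $B\ge2$. If $\pi\ge\varepsilon$ and $\|m_a\|\le1$, this holds with $B=2+2/\varepsilon$. It therefore covers the true nuisances, and it covers the ridge regressions of \cite{zg} after projection onto the unit ball. The covariance operator $\Gamma$ of $\zeta$ satisfies $\tr\Gamma\le B^2$. Constants $c,C$, and those implicit in $\asymp$, depend only on $B$.

\paragraph{Criterion.}
Let $\Cc$ be a dictionary of at most $M$ locations, where $2\le M\le\infty$, and let $\Vc\subset\Cc^J$ be the search class. For $V=(v_1,\dots,v_J)$, let $\mu_V$ and $\Sigma_V$ be the mean and covariance of $z_V:=(z_{v_1},\dots,z_{v_J})^\top$. We write $\mu,\Sigma$ for the same quantities over the whole dictionary. For $0<\tau\le1$, the criterion is
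\begin{equation}\label{eq:crit}
\Pt(V):=\mu_V^\top(\Sigma_V+\tau I)^{-1}\mu_V
=\max_{\beta}\{2\mu_V^\top\beta-\beta^\top(\Sigma_V+\tau I)\beta\}
=\max_{\beta\ne0}\frac{(\mu_V^\top\beta)^2}{\beta^\top(\Sigma_V+\tau I)\beta}.
\end{equation}
Its empirical version $\hPt$ uses the sample mean and the unbiased sample covariance. Put
\[
\Ps:=\sup_{V\in\Vc}\Pt(V),\qquad \Reg(V):=\Ps-\Pt(V),\qquad \lambda:=\tau/J,\qquad L:=\log M .
\]
With fitted nuisances, $\Pt$ is the conditional criterion of \cite[Appendix F]{zg}. Passing from it to the oracle criterion adds the nuisance term of that paper, which we do not study.

\paragraph{Minimax regret.}
A design consists of a kernel, nuisances, a dictionary and a search class, all known to the learner. For a signal level $s>0$, define
\[
\mathfrak R(s):=\sup_{\text{designs}}\ \inf_{\hat V}\ \sup_{P:\ \|\zeta\|\le B,\ \Ps\le s}\E_P\Reg(\hat V),
\]
where $\hat V$ may be randomized. Let $\mathfrak R^{\rm full}(s)$ be the same quantity for designs with $\Vc=\Cc^J$.

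\paragraph{Paired trials.}
All our lower bounds use the following model. The covariate is $X=(Y(0),Y(1))$ and $A$ is an independent fair coin. The true nuisances are $\pi=1/2$ and $m_a(X)=\varphi(Y(a))$, whatever the law of $X$. Thus they are known exactly, and $\zeta=\varphi(Y(1))-\varphi(Y(0))$.

\section{Minimax regret over arbitrary search classes}
\label{sec:minimax}

For $0<\nu\le1$, define
\[
D(\nu):=\min\Bigl\{JL,\ \sqrt{L/\nu},\ 1/\nu\Bigr\},
\qquad
H(\nu):=\frac1\nu\log\min\Bigl\{M,\frac2\nu\Bigr\},
\]
and write $D:=D(\lambda)$ and $H:=H(\lambda)$.

\begin{theorem}[Minimax regret]\label{thm:minimax}
For all $n\ge2$, $J\ge1$, $4J^2\le M\le\infty$ and $s,\tau\in(0,1]$,
\[
\mathfrak R(s)\asymp\min\Bigl\{s,\ \sqrt{\frac{sD}{n}}+s\sqrt{\frac Hn}\Bigr\}.
\]
The upper bound holds for all $M\ge2$ and $s>0$, and is attained by any measurable $\hat V$ that maximizes $\hPt$ over $\Vc$ to within $1/n$. The lower bound holds for paired trials with a Gaussian kernel in dimension $O(J/\tau)$.
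\end{theorem}

Appendix~\ref{app:minimax} contains the proof. The term with $D$ is the cost of estimating the witness, and the term with $H$ is the cost of whitening it. The first has three regimes:
\[
\sqrt D=
\begin{cases}
(J\log M)^{1/2}, & \log M\le 1/(J\tau),\\
(J\log M/\tau)^{1/4}, & 1/(J\tau)\le\log M\le J/\tau,\\
(J/\tau)^{1/2}, & \log M\ge J/\tau.
\end{cases}
\]
Parameter counting is therefore accurate only when $\tau\lesssim1/(J\log M)$. Beyond that point the square root becomes a fourth root, and eventually further candidates cost nothing.

\begin{remark}[Euclidean classes]
We always have $\Ps\le JB^2/\tau$. Taking $M=\infty$, the regret for fixed $J$ and $\tau$ is $O(n^{-1/2})$, uniformly over all outcome spaces. Under our assumption on the regressions, the factor $\sqrt{d\log n}$ in \cite[Theorem 4.1]{zg} can be removed, along with compactness and Lipschitz continuity.
\end{remark}

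\begin{remark}[Local alternatives]\label{rem:local}
Let $s=h/n$, so that $h$ bounds the ridge-regularized noncentrality $n\Ps$. For fixed $h,J,M,\tau$ and all large $n$, the theorem gives $n\mathfrak R\asymp\min\{h,\sqrt{hD}\}$. In the worst case a constant fraction of $h$ is lost when $h\le D$, and a vanishing fraction is lost when $h/D\to\infty$.
\end{remark}

\section{The optimization gap}
\label{sec:comp}

Exhaustive search may require $M^J$ evaluations of the criterion. In this section $M$ is finite, and $\Vc$ is either $\Cc^J$ or its subset of tuples with distinct entries. Put $T:=\tr\Gamma$. The statements also apply to $\hPt$, with $T\le2B^2$ the trace of the sample covariance operator.

\paragraph{Relax and round.}
First solve the concave program
\begin{equation}\label{eq:relax}
\max_{\beta,x\in\R^{\Cc}}\ 2\mu^\top\beta-\beta^\top\Sigma\beta-\tau\sum_{v}\frac{\beta_v^2}{x_v}
\qquad\text{subject to}\quad x\ge0,\quad\sum_vx_v=J,
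\end{equation}
with $0/0=0$. Add the constraint $x\le1$ if locations must be distinct. Let $\sigma_v\in\{\pm1\}$ be the sign of $\beta_v$, and put $\Sigma^\sigma_{vv'}:=\sigma_v\sigma_{v'}\Sigma_{vv'}$. While $x$ has fractional coordinates, repeat two steps.
\begin{enumerate}
\item Among unit vectors $u$ supported on the fractional coordinates with $\sum_vu_v=0$, find one that minimizes $u^\top\Sigma^\sigma u$.
\item Move $x$ along $u$ or $-u$ until a fractional coordinate becomes an integer. Choose the direction at random so that the move has mean zero.
\end{enumerate}
Return $x_v$ copies of each location $v$. The cost is one convex program and at most $M$ eigenvector computations.

\begin{theorem}[Polynomial-time approximation factor]\label{thm:comp}
\textup{(a)} Relax and round returns $\hat V\in\Vc$ with
\[
\E\,\Pt(\hat V)\ge\Bigl(1+\frac{3T}{2J\tau}\Bigr)^{-1}\Ps .
\]
The same holds with $\Ps$ replaced by the value of \eqref{eq:relax}, which is at least $\Ps$.

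\textup{(b)} There is an absolute constant $c>0$ with the following property. Let $\tau=\tau(J)\le1$ be rational and computable in time polynomial in $J$, with $1/\tau$ bounded by a polynomial in $J$. Then it is NP-hard to find $V\in\Vc$ with
\[
\Pt(V)\ge\Bigl(1+\frac{c}{J\tau}\Bigr)^{-1}\Ps .
\]
No randomized polynomial-time algorithm achieves this in expectation unless $\mathrm{NP}=\mathrm{RP}$. Both claims hold for explicitly given, finitely supported paired trials with a Gaussian kernel and $M=O(J)$. They also hold for the empirical criterion of a given sample.
\end{theorem}

The theorem is proved in Appendix~\ref{app:comp}. The smallest optimization gap that can be guaranteed in polynomial time is thus a fraction $\Theta(1/(1+J\tau))$ of the optimum. The two potential outcomes in (b) are independent, so the result also covers the ordinary ME criterion of \cite{jitkrittum}.

\paragraph{Two greedy rules.}
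Take $\Vc=\Cc^J$. Criterion greedy, the rule used in \cite{zg}, appends at each step the location that increases $\Pt$ most. Residual greedy appends the location maximizing $|\res_V(v)|$, where
\[
\res_V(v):=\mu_v-\Sigma_{vV}(\Sigma_V+\tau I)^{-1}\mu_V
\]
is the part of the witness that the current tuple $V$ leaves unexplained.

\begin{proposition}[Greedy selection]\label{prop:greedy}
\textup{(a)} Criterion greedy attains at least $(1-e^{-\tau/(\tau+T)})\Ps$. For every $J\ge2$ and $\tau\le1$, there is a paired trial in $\R^2$, with a Gaussian kernel and three candidates, on which $\Ps>0$ and it attains at most $13\tau\Ps$.

\textup{(b)} Residual greedy attains at least $\bigl[1-\exp\{-(1+\sqrt{T/(J\tau)})^{-2}\}\bigr]\Ps$.
\end{proposition}

This is also proved in Appendix~\ref{app:comp}. Residual greedy keeps a fraction of order $\min\{1,J\tau\}$, against $\tau$ for criterion greedy. Dividing each candidate's residual by its standard deviation is what causes the loss. It discourages noisy locations, even when their noise would cancel once two of them were selected.

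\section{Learning from a full dictionary}
\label{sec:full}

By Theorem~\ref{thm:comp}(a), searching over $\Cc^J$ is close to a convex problem when $J\tau$ is large. This improves the statistical rate as well. Define
\[
r_n:=\min\Bigl\{s,\ \frac{J\log M}{n},\ \Bigl(\frac{sJ\log M}{\tau n^2}\Bigr)^{1/3},\ \Bigl(\frac{sJ}{\tau n}\Bigr)^{1/2}\Bigr\}.
\]

\begin{theorem}[Regret on a full dictionary]\label{thm:full}
Let $4J^2\le M<\infty$ and $s,\tau\in(0,1]$. Then $\mathfrak R^{\rm full}(s)\ge c\,r_n$, already for paired trials with a Gaussian kernel. Conversely, if $\Vc=\Cc^J$ and $\Ps\le s$, then relax and round applied to the sample moments satisfies
\[
\E\,\Reg(\hat V)\le C\Bigl\{r_n+s\sqrt{\frac Hn}+\frac{s}{1+J\tau}\Bigr\}.
\]
In particular, for fixed $J,M,\tau$, fixed $0<h\le J^2\tau$, and all large $n$,
\[
n\,\mathfrak R^{\rm full}(h/n)\asymp
\min\Bigl\{h,\ \Bigl(\frac{hJ\log M}{\tau}\Bigr)^{1/3},\ \Bigl(\frac{hJ}{\tau}\Bigr)^{1/2}\Bigr\}.
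\]
\end{theorem}

Appendix~\ref{app:full} gives the proof. For $h\le D$ we have $nr_n=h$, so the threshold $D$ of Remark~\ref{rem:local} persists for the full dictionary. Above the threshold, the lost noncentrality can grow like $h^{1/3}$, where an arbitrary search class forces $h^{1/2}$. By Theorem~\ref{thm:comp}(b), the term $s/(1+J\tau)$ cannot be dropped for a polynomial-time learner unless $\mathrm{NP}=\mathrm{RP}$. Indeed, one could simulate polynomially many observations from the hard law and make the other two terms negligible.

\section{Discussion}

The ridge in DR-ME is introduced for numerical stability, but it also determines what location learning costs. The ratio $J/\tau$ caps the statistical complexity of any search, and the product $J\tau$ determines how well the search can be carried out in polynomial time.

These results concern the ridge criterion, as do the guarantees in \cite{zg}; they are not lower bounds on the power of arbitrary tests. The minimax and hardness constructions let the outcome dimension grow, and hardness needs growing $J$, since enumeration is polynomial for fixed $J$. For the full dictionary with unlimited computation, we have not determined the minimax regret when the last two terms in Theorem~\ref{thm:full} exceed $r_n$. The best constants in Theorem~\ref{thm:comp} also remain open.

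\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendices~\ref{app:minimax}, \ref{app:comp} and \ref{app:full} follow Sections~\ref{sec:minimax}, \ref{sec:comp} and \ref{sec:full}. Besides textbook inequalities, we use two published results, from \cite{tropp} and \cite{petrank}. Each is stated where it is applied.

\section{Proofs for Section~\ref{sec:minimax}}
\label{app:minimax}

\subsection{Uniform control of the sample moments}

Let $\hat\mu,\hat\Sigma$ be the sample moments. For finitely supported $\beta\in\R^{\Cc}$, define
\[
N_\nu(\beta)^2:=\beta^\top\Sigma\beta+\nu\|\beta\|_1^2,\qquad
u_\nu:=\sup_{\beta\neq0}\frac{|(\hat\mu-\mu)^\top\beta|}{N_\nu(\beta)},\qquad
\delta_\nu:=\sup_{\beta\ne0}\frac{|\beta^\top(\hat\Sigma-\Sigma)\beta|}{N_\nu(\beta)^2}.
\]
Let $u_{\nu,J}$ be the first supremum restricted to vectors with at most $J$ nonzero entries.

\begin{lemma}[Relative deviations]\label{lem:dev}
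If $0<\nu\le1$ and $H(\nu)\le2n$, then
\[
\E\delta_\nu\le C\sqrt{H(\nu)/n},\qquad
\E u_\nu^2\le\frac Cn\min\{\sqrt{L/\nu},1/\nu\},\qquad
\E u_{\nu,J}^2\le \frac{C D(\nu)}n .
\]
\end{lemma}

\begin{proof}
By separability and monotone convergence, we may take $\Cc$ finite. Project $\zeta$ onto the span of $\varphi(\Cc)$, which has dimension at most $M$. Put $\xi_i:=\zeta_i-\E\zeta$ and $\tilde\Gamma:=n^{-1}\sum_i\xi_i\otimes\xi_i$, so that $\|\xi_i\|\le2B$ and $\tr\tilde\Gamma\le4B^2$. Let $\mathcal G$ be the set of $g=\sum_v\beta_v\varphi(v)$ with $N_\nu(\beta)\le1$. Every such $g$ satisfies
\[
\|g\|\le\|\beta\|_1\le\nu^{-1/2},\qquad\langle g,(\Gamma+\nu I)g\rangle\le1 .
\]

\emph{Covariance.} We use the intrinsic matrix Bernstein inequality \cite[Section 7.3]{tropp}. It states that independent centered symmetric matrices with $\|X_i\|\le R$ and $\sum_i\E X_i^2\preceq Q$ satisfy $\E\|\sum_iX_i\|\le C(\sqrt{\|Q\|\ell}+R\ell)$, where $\ell=\log(1+\tr Q/\|Q\|)$.

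Let $x_i:=(\Gamma+\nu I)^{-1/2}\xi_i$ and $G:=\E\,x_i\otimes x_i$. Then $\|x_i\|^2\le R:=4B^2/\nu$, $G\preceq I$, and $\tr G\le\min\{M,B^2/\nu\}$. Let $G'$ be $G$ with its top eigenvalue raised to $1$. Apply the inequality to $X_i=x_i\otimes x_i-G$ with $Q=nRG'$. Since $R\ell\le CH(\nu)$, the variable $\tilde\delta:=\sup_{g\in\mathcal G}|\langle g,(\tilde\Gamma-\Gamma)g\rangle|$ satisfies $\E\tilde\delta\le C\sqrt{H(\nu)/n}$.

The sample covariance operator is $\frac n{n-1}(\tilde\Gamma-\bar\xi\otimes\bar\xi)$. Hence $\delta_\nu\le2\tilde\delta+2\|\bar\xi\|^2/\nu+2/n$. The first claim follows from $\E\|\bar\xi\|^2\le B^2/n$.

\emph{Mean.} By symmetrization, $n\E u_\nu^2\le4\E\sup_{g\in\mathcal G}\langle W,g\rangle^2$, where $W:=n^{-1/2}\sum_i\epsilon_i\xi_i$ with independent uniform signs $\epsilon_i$. The same holds for the sparse supremum. Condition on the data. Each $\langle W,g\rangle$ is then sub-Gaussian with variance proxy $\langle g,\tilde\Gamma g\rangle$, which is at most $1+\tilde\delta$ on $\mathcal G$. We bound the conditional expectation of the supremum in three ways.

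First, it is at most $\E_\epsilon\|W\|^2/\nu\le4B^2/\nu$.

Second, let $\Pi$ project onto the eigenvectors of $\tilde\Gamma$ with eigenvalue above $t$. Its rank is at most $4B^2/t$, and
\[
|\langle W,g\rangle|\le(1+\tilde\delta)^{1/2}\|\tilde\Gamma^{-1/2}\Pi W\|+\nu^{-1/2}\max_{v\in\Cc}|\langle W,(I-\Pi)\varphi(v)\rangle| .
\]
The squared norm has expectation equal to the rank of $\Pi$. Each variable in the maximum has variance proxy at most $t$. This gives the bound $C(1+\tilde\delta)(1/t+tL/\nu)$, and we take $t=\sqrt{\nu/L}$.

Third, sparse vectors lie in at most $M^J$ subspaces of dimension at most $J$. In each, the unit ball of the $\tilde\Gamma$-seminorm has a $1/2$-net of at most $5^J$ points. The supremum over the ball is at most twice the maximum over the net. This gives the bound $C(1+\tilde\delta)J\log(5M)$ for the sparse supremum.

Taking expectations and using $\E\tilde\delta\le C$ completes the proof.
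\end{proof}

\subsection{Upper bound in Theorem~\ref{thm:minimax}}

The regret never exceeds $s$, so assume $n\ge H$. Given $V$ and $\beta\in\R^J$, add the coefficients of repeated locations to obtain the \emph{merged} vector $\beta'\in\R^{\Cc}$. It has at most $J$ nonzero entries. By Cauchy--Schwarz, $N_\lambda(\beta')^2\le\beta^\top(\Sigma_V+\tau I)\beta$. Therefore
\begin{equation}\label{eq:sandwich}
(1-\delta_\lambda)(\Sigma_V+\tau I)\preceq\hat\Sigma_V+\tau I\preceq(1+\delta_\lambda)(\Sigma_V+\tau I).
\end{equation}
On the event $\delta_\lambda\le1/2$, the last expression in \eqref{eq:crit} gives
\[
\sup_{V\in\Vc}\bigl|\hPt(V)^{1/2}-\Pt(V)^{1/2}\bigr|\le e:=\sqrt2\,u_{\lambda,J}+\sqrt s\,\delta_\lambda .
\]
Hence $(\Ps)^{1/2}-\Pt(\hat V)^{1/2}\le2e+n^{-1/2}$, and $\Reg(\hat V)\le2\sqrt s\,(2e+n^{-1/2})$. Off this event, $\Reg(\hat V)\le s\le2s\delta_\lambda$. Lemma~\ref{lem:dev} and $D\ge\log2$ give the claim. \qed

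\subsection{A family of paired trials}
\label{app:family}

Let $k(v,y)=e^{-\|v-y\|^2/2}$ on $\R^{1+d}$, with basis $e_0,\dots,e_d$. Set $Y(1)=U$ and $Y(0)=-U$. The data are equivalent to $n$ copies of $U$, and
\begin{equation}\label{eq:sinh}
z_v=2e^{-(\|v\|^2+\|U\|^2)/2}\sinh(v^\top U).
\end{equation}
We use locations $v=(1,w)$, where $w\in\R^d$ has exactly $m$ nonzero entries, each equal to $\pm m^{-1/2}$. The integer $m$ is common to the dictionary. If $U=\pm e_i$ with $i\ge1$, then
\[
z_v=\pm\kappa w_i,\qquad \kappa:=2e^{-3/2}\sqrt m\,\sinh(m^{-1/2}),\qquad 1/6\le\kappa^2\le1/3 .
\]
If $U=te_0$, then every feature equals $\alpha:=2e^{-1-t^2/2}\sinh t$. Every $\alpha\in[0,1/2]$ is attained by some $t\in[0,1]$.

\paragraph{The laws.}
For $a\in[-1/2,1/2]^d$, let $P_{\alpha,a}$ put mass $1/2$ at $te_0$ and mass $(1\pm a_i)/(4d)$ at $\pm e_i$, for $1\le i\le d$. By the Sherman--Morrison formula,
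\[
\Lc(V):=\frac1{1+\Pt(V)}=\min_\beta\bigl\{\E(1-\beta^\top z_V)^2+\tau\|\beta\|^2\bigr\}.
\]
Note that $\Reg(V)\ge\Lc(V)-\min_{\Vc}\Lc$. Let $\Phi$ be the matrix with columns $w_1,\dots,w_J$. Under $P_{\alpha,a}$,
\begin{equation}\label{eq:loss}
\Lc(V)=\frac12-\frac{\|a\|^2}{2d}+\min_\beta\Bigl\{\underbrace{\tfrac12(1-\alpha\mathbf 1^\top\beta)^2+\tau\|\beta\|^2}_{=:f(\beta)}+\frac{\|\kappa\Phi\beta-a\|^2}{2d}\Bigr\}.
\end{equation}
The function $f$ is minimized at $\beta_0\mathbf 1$, where $\beta_0:=\alpha/(J\alpha^2+2\tau)$. Its minimum is $\tau/(J\alpha^2+2\tau)$. Hence $1-\Lc\le\|a\|_\infty^2/2+\alpha^2/(4\lambda)$, and
\begin{equation}\label{eq:signal}
\|a\|_\infty^2\le s/4\ \text{ and }\ \alpha^2\le s\lambda/4\quad\Longrightarrow\quad\Ps\le s .
\end{equation}
We also record the ridge identity
\begin{equation}\label{eq:ridge}
\min_\beta\Bigl\{\tau\|\beta\|^2+\frac{\|\kappa\Phi\beta-a'\|^2}{2d}\Bigr\}=\frac{a'^\top R_Va'}{2d},
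\qquad R_V:=\omega(\Phi\Phi^\top+\omega I)^{-1},\quad\omega:=\frac{2d\tau}{\kappa^2}.
\end{equation}

\paragraph{The prior.}
Suppose that some coordinates of $a$ are fixed and the others are $a_i=\epsilon_i\theta_i$. Here the $\theta_i$ are independent uniform signs and $0\le\epsilon_i\le\epsilon\le1/2$. The likelihood factors over $i$, so the signs remain independent given the data. Their posterior means are $\bar\theta_i=\tanh(S_i\operatorname{artanh}\epsilon_i)$, where $S_i$ is the sum of the $i$th coordinates of the observations. Since $\E S_i^2\le n/d+(n\epsilon/d)^2$ and $\operatorname{artanh}^2\epsilon\le2\epsilon^2$,
\begin{equation}\label{eq:post}
n\epsilon^2\le d/10\quad\Longrightarrow\quad\E\bar\theta_i^2\le1/4 .
\end{equation}

\paragraph{The blocks.}
Given $0<\nu\le1$, set
\[
b:=1+\bigl\lfloor\min\{\tfrac12\log_2M,\ 1/\nu\}\bigr\rfloor,\qquad q:=\min\{J,\lceil(\nu b)^{-1/2}\rceil\}.
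\]
Since $M\ge4J^2$ and $\nu b\le2$, we have
\begin{equation}\label{eq:blocks}
b\ge2,\qquad q2^b\le M,\qquad \nu q^2b\le4,\qquad qb\asymp D(\nu),\qquad\text{and } q=J\text{ or }\nu q^2b\ge1 .
\end{equation}
Write $J=J_1+\dots+J_q$, with each $J_l$ equal to $\lfloor J/q\rfloor$ or $\lceil J/q\rceil$. Then $J/(2q)\le J_l\le2J/q$.

\subsection{Lower bound in Theorem~\ref{thm:minimax}}

\paragraph{The witness term.}
Take $\nu=\lambda$ and $\alpha=0$. Divide $d=2qb$ coordinates into $q$ blocks of size $2b$. Put $\epsilon_0:=\sqrt s/2$ and $\epsilon:=\min\{\epsilon_0,\sqrt{d/(10n)}\}$. On the first half of each block let $a_i=\epsilon_0$, and on the second half let $a_i=\epsilon\theta_i$. By \eqref{eq:signal}, $\Ps\le s$.

The dictionary consists of the vectors $w$ that equal $(\mathbf 1,\sigma)/\sqrt{2b}$ on one block, for some $\sigma\in\{\pm1\}^b$, and vanish elsewhere. It has $q2^b\le M$ elements. A member of $\Vc$ picks one such vector for each block $l$ and repeats it $J_l$ times. Let $h_l$ be the number of its signs in block $l$ that differ from $\theta$. By \eqref{eq:loss} and \eqref{eq:ridge},
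\[
1-\Lc(V)=\frac1{2d}\sum_{l=1}^q\frac{J_l}{J_l+\omega}\cdot\frac{(b\epsilon_0+b\epsilon-2\epsilon h_l)^2}{2b}.
\]
By \eqref{eq:blocks}, $\omega\le24\tau qb\le96J/q\le192J_l$. Also $b\epsilon_0+b\epsilon-2\epsilon h_l\ge0$, so the square is at least $2b\epsilon_0\epsilon h_l$ below its value at $h_l=0$. Thus $\Reg(V)\ge c\,\epsilon_0\epsilon\sum_lh_l/d$.

By \eqref{eq:post}, any rule gets each sign wrong with probability at least $(1-\E|\bar\theta_i|)/2\ge1/4$. Hence $\E\sum_lh_l\ge d/8$, and
\[
\mathfrak R(s)\ge c\,\epsilon_0\epsilon\ge c\min\{s,\sqrt{sD/n}\}.
\]

\paragraph{The whitening term.}
Take $d=\min\{M,\lfloor2/\lambda\rfloor\}\ge2$. Let $\Vc=\{V_1,\dots,V_d\}$, where $V_j$ consists of $J$ copies of $e_0+e_j$. Choose $t$ so that $\alpha^2=s\lambda/4$, and put $p:=\lambda/8$. Let $U$ equal $te_0$ with probability $1/2$, each of $\pm e_j$ with probability $p_j/2$, and $0$ otherwise. Then
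\[
\Pt(V_j)=\frac{\alpha^2/4}{\alpha^2/4+\kappa^2p_j+\lambda}\le s .
\]
Under $P_0$, let all $p_j=p$. Under $P_i$, for $1\le i\le d$, lower $p_i$ to $p(1-\epsilon)$, where $\epsilon^2:=\min\{1,\log d/(16np)\}$. The denominators above lie in $[\lambda,2\lambda]$. So under $P_i$, every $V_j$ with $j\ne i$ has regret at least $cs\epsilon$.

Since $P_0(U=0)\ge1/4$, we have $\chi^2(P_i\|P_0)\le2p\epsilon^2$. Therefore $\chi^2(P_i^n\|P_0^n)\le d^{1/8}-1\le d/8$. For any rule, Cauchy--Schwarz gives
\[
\frac1d\sum_{i=1}^dP_i^n(\hat V=V_i)\le\frac1d+\frac1d\sum_{i=1}^d\sqrt{\frac d8\,P_0^n(\hat V=V_i)}\le\frac12+\frac1{\sqrt8}<1 .
\]
Hence $\mathfrak R(s)\ge cs\epsilon\ge cs\min\{1,\sqrt{H/n}\}$. The larger of the two lower bounds has the order claimed in the theorem. \qed

\section{Proofs for Section~\ref{sec:comp}}
\label{app:comp}

\subsection{Rounding at a cost independent of $J$ and $M$}

\begin{lemma}[Rounding error]\label{lem:round}
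Started at $x$, the rounding loop ends at an integer vector $K$ with $\lfloor x_v\rfloor\le K_v\le\lceil x_v\rceil$, $\sum_vK_v=J$, $\E K=x$, and
\[
\E(K-x)^\top\Sigma^\sigma(K-x)\le3T/2 .
\]
\end{lemma}

\begin{proof}
Only the last claim needs proof. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$, padded with zeros. Suppose the current iterate has $m>0$ fractional coordinates. Then $m\ge2$, because its sum is an integer. For $u$ supported on these coordinates, put $\Psi u:=\sum_vu_v\sigma_v\varphi(v)$, so that $u^\top\Sigma^\sigma u=\langle\Psi u,\Gamma\Psi u\rangle$.

Consider the vectors $u$ with zero sum for which $\Psi u$ is orthogonal to the top $\lfloor m/2\rfloor-1$ eigenvectors of $\Gamma$. They form a space of dimension at least $m/2$. Since $\tr\Psi^*\Psi\le m$, this space contains a unit vector with $\|\Psi u\|^2\le2$. The direction chosen by the algorithm therefore satisfies
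\[
u^\top\Sigma^\sigma u\le a_m:=2\gamma_{\lfloor m/2\rfloor}.
\]

Set $a_1:=a_2$. Let $G$ be the concave function on $[0,\infty)$ with $G(0)=0$ and slope $a_i$ on $[(i-1)/4,i/4]$. Then $G\le\frac14\sum_ia_i=\frac14(2\gamma_1+4T)\le3T/2$. For an iterate $x'$ with $m$ fractional coordinates, define
\[
\phi(x'):=\sum_v(x'_v-\lfloor x_v\rfloor)(\lfloor x_v\rfloor+1-x'_v)\in[0,m/4].
\]
A move $\xi u$ with $\E\xi=0$ lowers $\phi$ by $\E\xi^2$ in expectation. The slope of $G$ on $[0,m/4]$ is at least $a_m$. By Jensen's inequality, the move lowers $G(\phi)$ by at least $a_m\E\xi^2$ in expectation. It raises $(x'-x)^\top\Sigma^\sigma(x'-x)$ by at most $a_m\E\xi^2$ in expectation. The sum of the two quantities is thus a supermartingale. It starts at no more than $3T/2$ and ends at $(K-x)^\top\Sigma^\sigma(K-x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}(a)}

Given a tuple in $\Vc$ and its coefficients, take $x$ to be the multiplicities and merge the coefficients. By Cauchy--Schwarz the penalty does not increase. So the value of \eqref{eq:relax} is at least $\Ps$.

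Let $(\beta,x)$ solve \eqref{eq:relax}, and put $Q:=\beta^\top\Sigma\beta+\tau\sum_v\beta_v^2/x_v$. A small amount of weight can be moved from any positive coordinate of $x$ to any fractional one. By optimality, $|\beta_v|/x_v$ therefore takes a common value $\bar\beta$ on the fractional coordinates, and is at least $\bar\beta$ whenever $x_v>0$. If no coordinate is fractional, set $\bar\beta=0$. In both cases $J\bar\beta^2\le\sum_v\beta_v^2/x_v\le Q/\tau$.

Give each of the $K_v$ selected copies of $v$ the coefficient $\beta_v/x_v$, and call the resulting vector $\tilde\beta\in\R^J$. Its merged version has coordinates $\beta_v+\bar\beta\sigma_v(K_v-x_v)$, and so has mean $\beta$. Also $\E\|\tilde\beta\|^2=\sum_v\beta_v^2/x_v$. Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:round}
\E\,\tilde\beta^\top(\Sigma_{\hat V}+\tau I)\tilde\beta\le Q+\tfrac32T\bar\beta^2\le\varrho Q,
\qquad\varrho:=1+\frac{3T}{2J\tau}.
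\end{equation}
Using $\tilde\beta/\varrho$ in \eqref{eq:crit} yields $\E\Pt(\hat V)\ge(2\mu^\top\beta-Q)/\varrho$. \qed

\subsection{Proof of Theorem~\ref{thm:comp}(b)}

We use Petrank's theorem on bounded three-dimensional matching \cite{petrank}. There are constants $k_0$ and $\epsilon_*>0$ for which the following problem is NP-hard. The input is a family of triples $S_1,\dots,S_M$ in a ground set of size $3J$, with each element in at most $k_0$ triples. One must distinguish two cases:
\begin{itemize}
\item[(Y)] some $J$ triples partition the ground set;
\item[(N)] every pairwise disjoint subfamily has at most $(1-3\epsilon_*)J$ triples.
\end{itemize}
Note that $M\le k_0J$. In case (N), any list of $J$ triples has at least $3\epsilon_*J$ members that meet an earlier member. Such a list leaves at least a fraction $\epsilon_*$ of the ground set uncovered.

Add a dummy element $*$ that lies in no triple. Represent each element $u$, including $*$, by a vector $y_u\in\{0,1\}^{M+k_0}$ with exactly $k_0$ ones, whose $i$th coordinate is $\mathbf 1\{u\in S_i\}$ for $i\le M$. Take $k(v,y)=2^{-\|v-y\|^2}$ and $\Cc=\{e_1,\dots,e_M\}$. With $\kappa_0:=3\cdot2^{-k_0-1}$,
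\[
k(e_i,y_u)=2^{-k_0-1}+\kappa_0\mathbf 1\{u\in S_i\}.
\]
Put $x:=J\tau/\kappa_0^2$ and $p:=1/\lceil2+1/x\rceil\le x$. Let $u$ be uniform on the ground set. Independently, let $u'$ equal $*$ with probability $p$ and be uniform on the ground set otherwise. Set $Y(1)=y_u$ and $Y(0)=y_{u'}$.

For $V=(e_{i_1},\dots,e_{i_J})$ and $\beta\in\R^J$, let $g:=\kappa_0\sum_j\beta_j\mathbf 1_{S_{i_j}}$. Its mean on the ground set is $\bar g=\kappa_0\sum_j\beta_j/J$. Since $\beta^\top z_V=g(u)-g(u')$,
\[
\mu_V^\top\beta=p\bar g,\qquad
\beta^\top\Sigma_V\beta=(2-p)\Var\,g(u)+p(1-p)\bar g^2,\qquad
\tau\|\beta\|^2\ge x\bar g^2 .
\]
By \eqref{eq:crit}, $\Ps\le P_{\rm Y}:=p^2/\{p(1-p)+x\}$. In case (Y), a partition with $\beta=\mathbf 1$ attains this value. In case (N), $g$ vanishes on a fraction $\epsilon_*$ of the ground set, so $\Var\,g(u)\ge\epsilon_*\bar g^2$. Hence in case (N),
\[
\Ps\le P_{\rm Y}/(1+\gamma),\qquad\gamma:=\epsilon_*/(3x).
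\]
The law above is the empirical law of a sample of polynomial size $n=9J^2/p$. The empirical criterion of this sample multiplies $\Sigma_V$ by $n/(n-1)\in[1,2]$. The same calculation gives the same gap $\gamma$, with $P_{\rm Y}$ adjusted accordingly.

The criterion can be evaluated exactly in rational arithmetic. An approximation within the factor $1+\gamma/2=1+c/(J\tau)$ therefore decides between (Y) and (N).

Finally, suppose a randomized algorithm achieves this factor in expectation. In case (Y), its output exceeds $P_{\rm Y}/(1+\gamma)$ with probability at least $(1+\gamma/2)^{-1}-(1+\gamma)^{-1}$, which is at least an inverse polynomial in $J$. In case (N) it never does. Repetition then gives $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of Proposition~\ref{prop:greedy}}

\paragraph{Guarantees.}
By block inversion, appending $v$ to $V$ increases the criterion by $\res_V(v)^2/p_V(v)$, where
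\[
p_V(v):=\tau+\Sigma_{vv}-\Sigma_{vV}(\Sigma_V+\tau I)^{-1}\Sigma_{Vv}\in[\tau,\tau+T].
\]
Let $\beta$ be the maximizer in the middle expression of \eqref{eq:crit} for $V$. For any $V'\in\Cc^J$ and $\beta'\in\R^J$, the inequality $\Var(\beta'^\top z_{V'}-\beta^\top z_V)\ge0$ gives
\[
2\mu_{V'}^\top\beta'-\beta'^\top(\Sigma_{V'}+\tau I)\beta'
\le\beta^\top\Sigma_V\beta+\sum_{j=1}^J\{2\beta_j'\res_V(v'_j)-\tau\beta_j'^2\}.
\]
Since $\beta^\top\Sigma_V\beta\le\Pt(V)$, it follows that $\Ps-\Pt(V)\le(J/\tau)\max_v\res_V(v)^2$. Each step of criterion greedy thus multiplies the remaining gap by at most $1-\tau/\{J(\tau+T)\}$. This is the argument of \cite{daskempe}, and it proves the guarantee in (a).

Step $j$ of residual greedy multiplies the gap by at most $1-\tau/(Jp_j)$, where $p_j$ is the value of $p_V(v)$ at that step. For the final tuple $V$, we have $\prod_jp_j=\det(\Sigma_V+\tau I)$. Let $\varsigma_j^2$ be the eigenvalues of $\Sigma_V$. The $\varsigma_j$ are the singular values of $\Gamma^{1/2}[\varphi(v_1),\dots,\varphi(v_J)]$. The two factors have Hilbert--Schmidt norms at most $\sqrt T$ and $\sqrt J$, so $\sum_j\varsigma_j\le\sqrt{TJ}$. Two applications of the arithmetic--geometric mean inequality give
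\[
\frac1J\sum_j\frac\tau{p_j}\ge\prod_j\Bigl(1+\frac{\varsigma_j^2}{\tau}\Bigr)^{-1/J}\ge\prod_j\Bigl(1+\frac{\varsigma_j}{\sqrt\tau}\Bigr)^{-2/J}\ge\Bigl(1+\sqrt{\frac T{J\tau}}\Bigr)^{-2}.
\]
This proves (b).

\paragraph{The example.}
We may assume $\tau\le1/8$, since otherwise $13\tau>1$. Use \eqref{eq:sinh} in $\R^2$. Let $U=te_0$ with probability $1/2$, and $U=\pm e_1$ with probability $1/4$ each. The candidates are $v_\pm=(1,\pm1)$ and $v_0=(t_0,0)$, where $t_0\in(0,1]$ solves $t_0e^{1-t_0^2/2}=\sqrt{8\tau}$. As $t\downarrow0$, in the order $v_+,v_-,v_0$,
\[
\frac2\alpha\,\mu\to\begin{pmatrix}1\\1\\\sqrt{8\tau}\end{pmatrix},\qquad
\Sigma\to\frac{\kappa^2}2\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&0\end{pmatrix},\qquad
\frac{\kappa^2}2=2e^{-3}\sinh^2(1)>\frac18 .
\]
Consider the criterion with these limiting moments. While only $v_0$ has been selected, another copy of $v_0$ gains $8$, and $v_\pm$ gains $1/(\tau+\kappa^2/2)<8$. So criterion greedy selects only $v_0$ and ends at $8J$. Taking $\lfloor J/2\rfloor$ copies of each of $v_+$ and $v_-$ gives at least $2\lfloor J/2\rfloor/\tau\ge2J/(3\tau)$. The limiting ratio is at most $12\tau$. The greedy comparisons are strict, so for small $t>0$ the choices are unchanged and the ratio is at most $13\tau$. \qed

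\medskip
By continuity, replacing each candidate by $J$ nearby points gives the same conclusion when repetitions are forbidden.

\section{Proofs for Section~\ref{sec:full}}
\label{app:full}

\subsection{Upper bound in Theorem~\ref{thm:full}}

Define
\[
r:=\min\Bigl\{\Bigl(\frac{sL}{\lambda n^2}\Bigr)^{1/3},\Bigl(\frac s{\lambda n}\Bigr)^{1/2}\Bigr\},\qquad
y:=\frac rs+\sqrt{\frac Hn}+\frac1{J\tau}.
\]
We show that $\E\Reg(\hat V)\le Csy$. This suffices, because the regret is at most $s$ and
\[
r\le\Bigl\{\Bigl(\frac{JL}n\Bigr)^2\frac{s}{J\tau L}\Bigr\}^{1/3}\le\frac{JL}n+\frac s{J\tau}.
\]
We may assume $y\le1$. Put $\nu:=y\lambda$. Then $H(\nu)\le(H/y)\{1+\log_2(1/y)\}\le2H/y^2\le2n$. Lemma~\ref{lem:dev} and $y\ge r/s$ give
\begin{equation}\label{eq:moments}
\E\delta_\lambda\le Cy,\qquad\E u_\lambda^2\le\E u_\nu^2\le Csy .
\end{equation}

Eliminating $x$ from \eqref{eq:relax} leaves the objective $F(\beta):=2\mu^\top\beta-N_\lambda(\beta)^2$. Let $\beta^\star$ maximize $F$, and let $\hat\beta$ be the computed maximizer of its empirical version. By Theorem~\ref{thm:comp}(a) and $J\tau\ge1$, we have $\Ps\le F(\beta^\star)\le Cs$. Optimizing over scalar multiples shows that $N_\lambda(\beta^\star)^2=F(\beta^\star)$, and that $|\mu^\top\beta|\le C\sqrt s\,N_\lambda(\beta)$ for all $\beta$.

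Work on the event $\{\delta_\lambda\le1/2,\ u_\lambda\le\sqrt s\}$. By \eqref{eq:moments} and Markov's inequality, its complement contributes at most $Csy$ to the expected regret. The same scaling argument for $\hat\beta$ gives
\[
\tfrac12N_\lambda(\hat\beta)^2\le\hat\mu^\top\hat\beta\le C\sqrt s\,N_\lambda(\hat\beta),
\]
so $N_\lambda(\hat\beta)^2\le Cs$. Let $e:=F(\beta^\star)-F(\hat\beta)$. The function $F(\beta)+\beta^\top\Sigma\beta$ is concave and $\beta^\star$ maximizes $F$, so $e\ge(\hat\beta-\beta^\star)^\top\Sigma(\hat\beta-\beta^\star)$. Also $\nu\|\hat\beta-\beta^\star\|_1^2\le Csy$. Empirical optimality of $\hat\beta$ now gives
\[
e\le2u_\nu N_\nu(\hat\beta-\beta^\star)+Cs\delta_\lambda\le2u_\nu\sqrt{e+Csy}+Cs\delta_\lambda .
\]
Therefore $e\le C(u_\nu^2+sy+s\delta_\lambda)$.

Finally, use the rounded coefficients $\tilde\beta$ in the population criterion. Apply \eqref{eq:round} to the sample moments, and then \eqref{eq:sandwich}. Conditionally on the data,
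\[
\E\Pt(\hat V)\ge2\mu^\top\hat\beta-(1+Cy)\frac{1+\delta_\lambda}{1-\delta_\lambda}N_\lambda(\hat\beta)^2\ge\Ps-e-Cs(y+\delta_\lambda).
\]
Taking expectations and using \eqref{eq:moments} proves the bound. \qed

\subsection{Lower bound in Theorem~\ref{thm:full}}

The construction gives all locations a large common signal. This signal fixes their coefficients, so a poor choice of locations cannot be repaired by reweighting.

Put $y:=r_n/s\le1$ and $\nu:=y\lambda$. The definition of $r_n$ gives $D(\nu)\ge nr_n$. Use Appendix~\ref{app:family} with $d=qb$ coordinates, in $q$ blocks of size $b$. The dictionary consists of all $w$ that have entries $\pm b^{-1/2}$ on one block and vanish elsewhere, and $\Vc=\Cc^J$. For a small absolute constant $c_1$, set
\[
\epsilon^2:=c_1r_n,\qquad\alpha:=\epsilon\lambda q\sqrt b,\qquad a_i:=\kappa\beta_0J_l\,\theta_i/\sqrt b\quad\text{for $i$ in block $l$}.
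\]
By \eqref{eq:blocks}, $\alpha^2\le4\epsilon^2\lambda/y=4c_1s\lambda$. Hence $\alpha/(3\tau)\le\beta_0\le\alpha/(2\tau)$, and $\kappa\epsilon/6\le|a_i|\le\kappa\epsilon$. Since $d\ge cnr_n$, the hypotheses of \eqref{eq:signal} and \eqref{eq:post} hold when $c_1$ is small.

Consider the tuple that repeats, $J_l$ times for each $l$, the vector matching the signs $\theta$ on block $l$. It satisfies $\kappa\Phi(\beta_0\mathbf 1)=a$, so it minimizes both terms inside the braces of \eqref{eq:loss} at once. For a general tuple $V$, put $a_V:=\kappa\beta_0\Phi\mathbf 1$. We have $f(\beta)\ge f(\beta_0\mathbf 1)+\tau\|\beta-\beta_0\mathbf 1\|^2$. Together with \eqref{eq:ridge}, this gives
\[
\Reg(V)\ge\frac1{2d}(a-a_V)^\top R_V(a-a_V).
\]

We claim that $\tr R_V\ge d/2$ for every $V$. If $q=J$, then $\Phi\Phi^\top$ has rank at most $J\le d/2$, and the claim follows. Otherwise $\lambda d^2\ge\nu q^2b\ge1$, so $\omega\ge J/d$. Since $\tr\Phi\Phi^\top=J$, Jensen's inequality gives $\tr R_V\ge d\omega/(\omega+J/d)\ge d/2$.

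Now condition on the data and on any randomness used by the rule. The tuple $\hat V$ is fixed, the signs are independent, and $0\preceq R_{\hat V}\preceq I$. The conditional expected regret is therefore at least
\[
\frac1{2d}\sum_i(R_{\hat V})_{ii}\,a_i^2(1-\bar\theta_i^2)\ge\frac{c\epsilon^2}{d}\Bigl(\frac d2-\sum_i\bar\theta_i^2\Bigr).
\]
By \eqref{eq:post}, the Bayes regret is at least $c\epsilon^2/4$. Thus $\mathfrak R^{\rm full}(s)\ge c\,r_n$.

\paragraph{Local alternatives.}
Let $s=h/n$ with $h\le J^2\tau$, and recall that $L\ge1$. Then $(hJL/\tau)^{1/3}\le JL$, so $nr_n$ equals the three-term minimum in the theorem. Each of its three terms is at least $h/(1+J\tau)$. Finally, $h\sqrt{H/n}\to0$ as $n\to\infty$. The upper and lower bounds therefore match for all large $n$. \qed

\end{document}
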